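\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\g}{\gamma}
\newcommand{\Qo}{Q^{\circ}}

\title{A Convergent Off-Policy Q-Learning Algorithm under Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the optimal action-value function $Q^*$ from the transitions of a behavior policy is a central problem in Reinforcement Learning (RL). With function approximation, Q-learning can diverge even when $Q^*$ is exactly representable, and penalized variants can converge to a wrong answer. In this work, we propose an online one-step Temporal Difference (TD) algorithm whose long-run error is at most a constant times the error of the best approximation of $Q^*$. This holds for every discount factor $\g$, for linear and non-linear classes, and for every behavior, however adaptive, that gives each action probability at least $1/\rho$. Bellman completeness, mixing and importance ratios are not needed. The main idea is to work with the $q$-th power of the error, where $\g^q\rho<1$, and to replace projection by calibration. If $Q^*$ lies in a finite class $\F$, the expected sum of these powers over all time is $O(\log|\F|)$, and we show that the condition $\g^q\rho<1$ is necessary for such a bound. For $d$ linear features and fixed $\g$ and $\rho$, the algorithm runs in time polynomial in $d$, and a restarted version recovers the optimal weights at the square-root rate.
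\end{abstract}

\section{Introduction}
RL has two basic tasks. In prediction, one estimates the value function of a given target policy. In control, one estimates the optimal action-value function $Q^*$. When values are stored in a table, TD learning and Q-learning solve these tasks from sampled transitions \cite{sb}. When the state space is large, the table is replaced by a class of functions. The model result is then that of Tsitsiklis and Van Roy \cite{tvr97}: on-policy linear TD converges, and its error is at most a constant times the smallest error available in the class.

This guarantee is lost when the data come from another policy. The iterates may diverge although the class contains the true value function \cite{baird,tvr96}, a failure known as the deadly triad. Diddigi, Kamanchi and Bhatnagar \cite{dkb}, motivated by the convergence behavior of deep Q-learning, restore convergence for linear prediction by means of a penalty $\eta$. The penalty in effect replaces the discount factor $\g$ by $\g/(1+\eta)$, so stability is paid for with accuracy. The question behind their work is whether one can have both. In this work we answer it for control as well as prediction. We give an off-policy TD algorithm with a guarantee of the Tsitsiklis--Van Roy type. In particular, it learns $Q^*$ whenever $Q^*$ belongs to the class, a condition called realizability.

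We now discuss the closest earlier work. In \cite{gtd}, gradient TD algorithms are shown to reach the off-policy TD fixed point. That point can be arbitrarily poor \cite{kolter}, and ridge penalties do not repair it \cite{manek}. Emphatic TD \cite{etd,hallak} has an error bound, but only for a fixed target policy. In \cite{melo}, linear Q-learning is shown to converge under a restrictive condition that links $\g$, the features and the behavior. Greedy-GQ \cite{maei} finds stationary points of the projected Bellman error, the algorithms of \cite{zyw,lim} solve regularized equations, and \cite{meyn} proves boundedness of the iterates. In \cite{ccm}, a target network gives an error bound, but the bound is small only if the class is nearly closed under the Bellman operator (Bellman completeness). State aggregation \cite{gordon,tvr96} needs only an approximation of $Q^*$, but aggregating $d$ features takes exponentially many cells.

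Realizability has also been studied with batch data. Policy search by importance sampling \cite{kmn} needs no value functions, but it uses multi-step data, known action probabilities and a search over policies. The tournament of \cite{bvft} learns from realizability alone. It compares all pairs of candidates and requires every transition law to have bounded density with respect to the data. In \cite{foster}, ordinary concentrability is shown to be insufficient, and in \cite{jia} trajectories are shown not to remove an exponential dependence on the horizon. The polynomial bounds of \cite{tws,zheng} assume that the value functions of all policies are linear. To our knowledge, no earlier one-step algorithm learns a linear $Q^*$ for every fixed $\g$, in time polynomial in $d$ and the inverse accuracy, assuming only that the behavior explores all actions.

Our proof combines several known tools. Error propagation in $L^q$ norms goes back to \cite{munos}, and the analysis of TD along a single path to \cite{sw}. Testing Bellman residuals against auxiliary functions appears in \cite{bvft,zw}. Choosing a prediction that neutralizes a family of tests is defensive forecasting \cite{vts}, which is closely related to multicalibration \cite{hkrr}. We also use the multiplicative update of \cite{cms}, the log-determinant potential of \cite{aw} and the interleaving device of \cite{wo}. The new step is to see that calibration against powers of the error can take the place of projection in TD learning.

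The contributions of this paper are the following:
\begin{itemize}
\item We give an online off-policy TD algorithm for prediction and control, and bound its error by a multiple of the best approximation error (Theorem~\ref{main}).
\item Under realizability, we prove almost sure convergence for every countable class (Corollary~\ref{count}). For linear features we obtain polynomial running time, the square-root rate for the weights, and a near-optimal policy (Corollary~\ref{lin} and Theorems~\ref{root} and~\ref{iid}).
\item We show that the critical exponent $q^*=\ln\rho/\ln(1/\g)$ in these results cannot be lowered by any algorithm (Theorem~\ref{lower}).
\end{itemize}
Section II sets up the problem and Section III describes the algorithm. Sections IV and V contain the analysis. Section VI gives examples and lower bounds, and Section VII concludes.

\section{Background and Preliminaries}
We consider a Markov Decision Process (MDP) with an arbitrary measurable state space $S$, a finite action set $U$ and a discount factor $\g\in(0,1)$. We write $x=(s,a)$ for a state-action pair. Rewards may be random and are scaled so that $|r|\le\bar r:=(1-\g)/2$. All value functions then take values in $I=[-\frac12,\frac12]$. For a function $f$ on $S\times U$, let
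\[
(Mf)(s)=\max_a f(s,a)\quad\text{(control)},\qquad
(Mf)(s)=\sum_a\pi(a|s)f(s,a)\quad\text{(prediction)},
\]
where $\pi$ is the target policy. The function to be learned is the bounded solution $\Qo$ of
\begin{equation}\label{bell}
\Qo(s,a)=\E\big[r+\g (M\Qo)(s')\,\big|\,s,a\big].
\end{equation}
Thus $\Qo=Q^*$ in control and $\Qo=Q^\pi$ in prediction.

The data form a single trajectory $s_0,a_0,r_0,s_1,\dots$, and $x_n=(s_n,a_n)$. Let $\Hc_n$ be the history up to and including $s_n$, and let $\mu_n$ be the conditional law of $a_n$ given $\Hc_n$. The behavior $\mu_n$ may depend on the whole history, including the learner's estimates, and the learner need not know it.

\begin{assumption}\label{expl}
There is a constant $\rho$ such that, for all $n$ and $a$, $\mu_n(a)\ge1/\rho$ in control, and $\mu_n(a)\ge\pi(a|s_n)/\rho$ in prediction.
\end{assumption}

For example, $\epsilon_0$-greedy exploration has $\rho=|U|/\epsilon_0$. No recurrence or mixing is assumed. Throughout, we fix an exponent $q\ge2$ with
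\begin{equation}\label{kappa}
\kappa:=\g\rho^{1/q}<1,\qquad\text{that is,}\qquad q>q^*:=\frac{\ln\rho}{\ln(1/\g)},
\end{equation}
and we put $\psi(t)=|t|^{q-2}t$. Errors are measured on the visited pairs. For a random sequence $(u_n)$, define
\[
|u|_N=\Big(\frac1N\sum_{n<N}|u_n|^q\Big)^{1/q},\qquad \|u\|_N=\big(\E\,|u|_N^q\big)^{1/q}.
\]
For estimates $f_0,f_1,\dots$, the symbol $f-\Qo$ stands for the sequence $f_n(x_n)-\Qo(x_n)$. The symbol $g-\Qo$ has the same meaning for a fixed function $g$.

The learner has a class $\F$ of measurable functions from $S\times U$ to $I$. In the linear case there are features $\phi(x)\in\R^d$ with Euclidean norm $\|\phi(x)\|\le1$. The class $\F_B$ consists of the $I$-valued functions $\theta^T\phi$ with $\|\theta\|\le B$.

The role of \eqref{kappa} is easiest to see for a stationary behavior. The Bellman operator is then a $\kappa$-contraction in the $L^q$ norm of the stationary distribution, by Lemma~\ref{gain} below and Jensen's inequality. Standard TD methods combine this operator with an $L^2$ projection. This is harmless if $q=2$ is admissible, that is, if $\g^2\rho<1$. For $q>2$, neither the $L^2$ projection nor the $L^q$ projection is non-expansive in $L^q$ in general, and the contraction is lost. The algorithm of the next section does not project.

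\section{The Proposed Algorithm}
The algorithm is built from a \emph{forecaster}. A forecaster holds a function $f:S\times U\to I$ and revises it when given a pair $x$ and a target $\tau\in I$. We write $y=f(x)$ and $\delta=\tau-y$ for the prediction and the error before the revision. We use three forecasters.

\emph{Weighted forecaster (countable $\F$).} It keeps a probability vector $w$ on $\F$, initially a positive prior $w_0$, and has a constant step-size $\alpha\in(0,\frac12]$. Its prediction $f(x)$ is the number $y\in I$ that satisfies
\begin{equation}\label{balance}
\sum_{g\in\F}w(g)\,\psi(g(x)-y)=0 .
\end{equation}
The left side is continuous and strictly decreasing in $y$, non-negative at $-\frac12$ and non-positive at $\frac12$. Hence $y$ exists and is unique. The update is
\begin{equation}\label{prod}
w(g)\leftarrow w(g)\big(1+\alpha\,\delta\,\psi(g(x)-y)\big).
\end{equation}

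\emph{Least-squares forecaster (linear class, $q$ even).} Let $D=\binom{d+q-1}{q-1}$. For $\ell\in\R^{d+1}$, let $Z(\ell)\in\R^D$ list the monomials of degree $q-1$ in $\ell$, each multiplied by the square root of its multinomial coefficient. Then $Z(\ell)^TZ(\ell')=(\ell^T\ell')^{q-1}$. Put $z(x,y)=Z(\phi(x),y)$. The forecaster keeps a vector $b\in\R^D$, initially $0$, and a matrix $\Lambda$, initially $\lambda\,\mathrm{Id}$ with $\lambda=(1+B^2)^{1-q}$. To predict at $x$ after $i$ updates, it forms the polynomial
\[
H(y)=b^T\Lambda^{-1}z(x,y).
\]
If $H(\frac12)\ge0$, it predicts $\frac12$. Otherwise, if $H(-\frac12)\le0$, it predicts $-\frac12$. Otherwise $H$ changes sign on $I$, and it predicts the first bisection point $y$ with $|H(y)|\le\frac1{4(i+1)^2}$. In all three cases,
\begin{equation}\label{defend}
(\tau-y)H(y)\le\frac{1}{4(i+1)^2}\qquad\text{for every }\tau\in I .
\end{equation}
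With $z=z(x,y)$, the update is $b\leftarrow b+\delta z$ and $\Lambda\leftarrow\Lambda+zz^T$. In words, it regresses its past errors on polynomials of the features and of its own predictions. It then predicts a value at which the fitted error vanishes.

\emph{Kernel forecaster (linear class, $q$ even).} This is the same rule with $\Lambda$ held equal to the identity. Then $H(y)=\sum_j\delta_j(\phi(x_j)^T\phi(x)+y_jy)^{q-1}$, where $j$ ranges over its past updates.

\begin{algorithm}[H]
\caption{Calibrated Off-Policy TD}\label{alg}
\textbf{Input:} the discount factor $\g$, the operator $M$, and two fresh copies $\mathcal A_0,\mathcal A_1$ of a forecaster\\
\textbf{Output:} estimates $f_0,f_1,\dots$ of $\Qo$
\begin{algorithmic}[1]
\For{$n=0,1,2,\dots$}
\State Let $f_n$ be the function held by $\mathcal A_{n\bmod 2}$, and $f_{n+1}$ the function held by the other copy
\State Observe $a_n$, $r_n$ and $s_{n+1}$
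\State $\tau_n=r_n+\g(Mf_{n+1})(s_{n+1})$
\State Update $\mathcal A_{n\bmod2}$ with $(x_n,\tau_n)$
\EndFor
\end{algorithmic}
\end{algorithm}

Step 4 forms the usual one-step target, which lies in $I$. The quantity $\delta_n=\tau_n-f_n(x_n)$ is the usual TD error. The second copy ensures that the function used for bootstrapping at time $n$ is exactly the function that predicts at time $n+1$.

\begin{remark}
A least-squares update costs $O(D^2)$ arithmetic operations by the Sherman--Morrison formula, and $D\le(d+1)^{q-1}$. Put $L=(2+2B^2)^{q-1}$. After $N$ updates, $H$ is $qLN$-Lipschitz on $I$, so bisection takes $O(\log(qLN))$ steps. The kernel forecaster never forms $z$. It needs $N$ inner products in $\R^d$ per prediction, so its cost is linear in $d$. The weighted forecaster enumerates $\F$.
\end{remark}

\begin{remark}
The estimates $f_n$ need not belong to $\F$. The class only supplies the tests $\psi(g-f_n)$ against which the TD errors are calibrated. A weight vector is recovered in Theorem~\ref{root}.
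\end{remark}

\section{Convergence Analysis}
We first prove three lemmas and then the main theorem. The first lemma is the only place in this section where Assumption~\ref{expl} is needed for that theorem.

\begin{lemma}\label{gain}
For all functions $f$ and $f'$,
\[
|(Mf-Mf')(s_n)|^q\le\rho\sum_a\mu_n(a)\,|(f-f')(s_n,a)|^q .
\]
\end{lemma}
\begin{proof}
In control, the left side is at most $\max_a|(f-f')(s_n,a)|^q$, and $\rho\mu_n(a)\ge1$ for every $a$. In prediction, Jensen's inequality bounds it by $\sum_a\pi(a|s_n)|(f-f')(s_n,a)|^q$, and $\pi(a|s_n)\le\rho\mu_n(a)$.
\end{proof}

\begin{definition}
Let $\alpha\ge0$ and let $R$ be a non-negative, non-decreasing function. A forecaster is \emph{$(\alpha,R)$-calibrated} against $g:S\times U\to I$ if every sequence of $N$ updates $(x_i,\tau_i)$ with $\tau_i\in I$ satisfies
\begin{equation}\label{cal}
\sum_{i<N}\psi(e_i)\,\delta_i\le\alpha\sum_{i<N}|e_i|^q+R(N),
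\end{equation}
where $y_i$ is the prediction at $x_i$, $e_i=g(x_i)-y_i$ and $\delta_i=\tau_i-y_i$.
\end{definition}

This is a deterministic property, so it applies to bootstrapped targets. Since $|e_i|\le1$, $|\delta_i|\le1$ and $q\ge2$, we always have
\begin{equation}\label{self}
\psi(e_i)^2=|e_i|^{2q-2}\le|e_i|^q .
\end{equation}

\begin{lemma}\label{wlem}
The weighted forecaster is $(\alpha,R)$-calibrated against each $g\in\F$, with the constant $R=\alpha^{-1}\ln(1/w_0(g))$.
\end{lemma}
\begin{proof}
By \eqref{balance}, the update \eqref{prod} preserves $\sum_gw(g)=1$. The weights stay positive, so $w(g)\le1$ at all times. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$,
\[
\ln\frac1{w_0(g)}\ge\sum_{i<N}\ln\big(1+\alpha\delta_i\psi(e_i)\big)\ge\alpha\sum_{i<N}\psi(e_i)\delta_i-\alpha^2\sum_{i<N}\psi(e_i)^2 .
\]
Apply \eqref{self} and divide by $\alpha$.
\end{proof}

\begin{lemma}\label{llem}
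Let $g\in\F_B$. For every $\alpha\in(0,\frac12]$, the least-squares forecaster is $(\alpha,R)$-calibrated against $g$ with $R(N)=\alpha^{-1}D\ln(1+LN)$. The kernel forecaster is $(0,R)$-calibrated against $g$ with $R(N)=\sqrt{2LN}$.
\end{lemma}
\begin{proof}
We may assume $N\ge1$. Write $g=\theta^T\phi$ and $m=Z(\theta,-1)$. Let $b_i$ and $\Lambda_i$ be the values after $i$ updates, and let $z_i=z(x_i,y_i)$. As $q$ is even,
\[
m^Tz_i=(\theta^T\phi(x_i)-y_i)^{q-1}=\psi(e_i),\qquad\lambda\|m\|^2\le1,\qquad\|z_i\|^2\le2^{q-1}=\lambda L .
\]
In particular, the left side of \eqref{cal} equals $m^Tb_N$.

For the least-squares forecaster, put $W_i=b_i^T\Lambda_i^{-1}b_i$. We have $\Lambda_{i+1}^{-1}\preceq\Lambda_i^{-1}$ and $\Lambda_{i+1}^{-1}z_i=\Lambda_i^{-1}z_i/(1+z_i^T\Lambda_i^{-1}z_i)$. Expanding $b_{i+1}=b_i+\delta_iz_i$ therefore gives
\begin{equation}\label{pot}
W_{i+1}\le W_i+\frac{2\delta_iH(y_i)}{1+z_i^T\Lambda_i^{-1}z_i}+\delta_i^2\,z_i^T\Lambda_{i+1}^{-1}z_i .
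\end{equation}
By \eqref{defend}, the middle terms sum to at most $\pi^2/12<1$. For the last terms,
\[
z_i^T\Lambda_{i+1}^{-1}z_i=1-\frac{\det\Lambda_i}{\det\Lambda_{i+1}}\le\ln\frac{\det\Lambda_{i+1}}{\det\Lambda_i},
\]
and $\Lambda_N\preceq\lambda(1+LN)\,\mathrm{Id}$. Hence $W_N\le1+X$, where $X=D\ln(1+LN)\ge1$. By the Cauchy--Schwarz and arithmetic-geometric mean inequalities,
\begin{equation}\label{cs}
m^Tb_N\le\alpha\,m^T\Lambda_Nm+\frac{W_N}{4\alpha}\le\alpha\sum_{i<N}\psi(e_i)^2+\alpha+\frac{W_N}{4\alpha}.
\end{equation}
Since $\alpha\le1/(4\alpha)$, the last two terms total at most $(2+X)/(4\alpha)\le X/\alpha$. Now \eqref{self} gives the first claim.

For the kernel forecaster, $\|b_{i+1}\|^2=\|b_i\|^2+2\delta_iH(y_i)+\delta_i^2\|z_i\|^2$. Thus $\|b_N\|^2\le1+\lambda LN\le2\lambda LN$, and $m^Tb_N\le\sqrt{2LN}$.
\end{proof}

\begin{theorem}\label{main}
Suppose that Assumption~\ref{expl} and \eqref{kappa} hold. Run Algorithm~\ref{alg} with a forecaster that is $(\alpha,R)$-calibrated against $g$, where $c:=1-\kappa-\alpha>0$. Then, for every $N\ge1$,
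\begin{equation}\label{oracle}
\|f-\Qo\|_N\le\frac2c\,\|g-\Qo\|_N+\Big(\frac{2R(N)+1}{cN}\Big)^{1/q}.
\end{equation}
If $R(N)=o(N)$, then also, almost surely,
\begin{equation}\label{as}
\limsup_{N\to\infty}|f-\Qo|_N\le\frac2c\,\limsup_{N\to\infty}|g-\Qo|_N .
\end{equation}
\end{theorem}
\begin{proof}
Define
\begin{align*}
e_n&=(g-f_n)(x_n),& h_n&=(g-\Qo)(x_n),& u_n&=(\Qo-f_n)(x_n)=e_n-h_n,\\
v_n&=(M\Qo-Mf_n)(s_n),& \xi_n&=r_n+\g(M\Qo)(s_{n+1})-\Qo(x_n).
\end{align*}
All five quantities lie in $[-1,1]$, and the TD error splits as
\begin{equation}\label{split}
\delta_n=\xi_n+u_n-\g v_{n+1}.
\end{equation}
Each copy receives at most $N$ of the first $N$ updates. Adding \eqref{cal} for the two copies and substituting \eqref{split}, we obtain on every path
\begin{equation}\label{path}
(1-\alpha)\sum_{n<N}|e_n|^q\le\sum_{n<N}\psi(e_n)h_n+\g\sum_{n<N}\psi(e_n)v_{n+1}-\sum_{n<N}\psi(e_n)\xi_n+2R(N).
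\end{equation}
The function $f_n$ is determined by $\Hc_n$. Therefore \eqref{bell} and Lemma~\ref{gain} give
\begin{equation}\label{two}
\E[\psi(e_n)\xi_n\mid\Hc_n,a_n]=0,\qquad |v_n|^q\le\rho\,\E[\,|u_n|^q\mid\Hc_n].
\end{equation}
The second relation implies $\g\|v\|_N\le\kappa\|u\|_N\le\kappa(\|e\|_N+\|h\|_N)$.

Divide \eqref{path} by $N$ and take expectations. The sum containing $\xi_n$ vanishes. In the sum containing $v_{n+1}$, bound the term with $n=N-1$ by $1$. Apply H\"older's inequality to its other terms and to the sum containing $h_n$. This yields
\[
(1-\alpha)\|e\|_N^q\le\|e\|_N^{q-1}\big(\|h\|_N+\g\|v\|_N\big)+\frac{2R(N)+1}{N},
\]
and hence
\begin{equation}\label{key}
c\,\|e\|_N^q\le(1+\kappa)\,\|h\|_N\,\|e\|_N^{q-1}+\frac{2R(N)+1}{N}.
\end{equation}
If non-negative numbers satisfy $t^q\le A_1t^{q-1}+A_2^q$, then $t\le A_1+A_2$, because otherwise $t^{q-1}(t-A_1)>A_2^q$. So
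\[
\|e\|_N\le\frac{1+\kappa}{c}\|h\|_N+\Big(\frac{2R(N)+1}{cN}\Big)^{1/q}.
\]
Since $\|u\|_N\le\|e\|_N+\|h\|_N$ and $1+(1+\kappa)/c\le2/c$, we obtain \eqref{oracle}.

For \eqref{as}, note that $\psi(e_n)\xi_n$ and $|u_n|^q-\E[|u_n|^q\mid\Hc_n]$ are bounded martingale differences. Their averages tend to zero almost surely. By \eqref{two}, $\g|v|_N\le\kappa|u|_N+o(1)$. The same steps, applied to \eqref{path} without expectations, give \eqref{key} with $|\cdot|_N$ in place of $\|\cdot\|_N$ and with last term $o(1)$. This proves \eqref{as}.
\end{proof}

\section{About the Point of Convergence}
We now show that under realizability the limit is $\Qo$ itself, and we bound the rate of approach.

\begin{corollary}\label{count}
Let $\F$ be countable and $\Qo\in\F$. Use the weighted forecaster with $\alpha=(1-\kappa)/2$. Then
\begin{equation}\label{total}
\E\sum_{n=0}^\infty|f_n(x_n)-\Qo(x_n)|^q\le\frac{8\ln(1/w_0(\Qo))+2}{(1-\kappa)^2}.
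\end{equation}
In particular, $f_n(x_n)-\Qo(x_n)\to0$ almost surely. In control, $\max_a|(f_n-Q^*)(s_n,a)|\to0$ almost surely as well.

If $\F$ is finite, $q^*\ge2$ and $N\ge2$, then the uniform prior and the choice $q=q^*(1+1/\ln N)$ give
\begin{equation}\label{rate}
\frac1N\,\E\sum_{n<N}|f_n(x_n)-\Qo(x_n)|\le\Big(\frac{3\,(8\ln|\F|+2)(1+\ln N)^2}{(1-\g)^2N}\Big)^{1/q^*}.
\end{equation}
\end{corollary}
\begin{proof}
Take $g=\Qo$ in \eqref{oracle}, use Lemma~\ref{wlem}, and let $N\to\infty$. This gives \eqref{total}. In control, $\max_a|(f_n-Q^*)(s_n,a)|^q\le\rho\,\E[|u_n|^q\mid\Hc_n]$, so these terms also have a finite expected sum.

For \eqref{rate}, we have $\kappa=\g^{1/(1+\ln N)}\le1-(1-\g)/(1+\ln N)$ and $N^{-1/q}\le(3/N)^{1/q^*}$. Combine these bounds with \eqref{total} and Jensen's inequality.
\end{proof}

For instance, suppose that the behavior is $\epsilon_0$-greedy with respect to $f_n$, and that the gaps of suboptimal actions are bounded away from zero. Then the greedy action is almost surely optimal at all but finitely many times. An uncountable class, such as a family of neural networks with bounded weights, can be replaced by a finite cover in the supremum norm. The radius of the cover then enters the first term of \eqref{oracle}.

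\begin{corollary}\label{lin}
Let $q$ be even and $g\in\F_B$. The least-squares and kernel forecasters satisfy, respectively,
\begin{align*}
\|f-\Qo\|_N&\le\frac{4}{1-\kappa}\|g-\Qo\|_N+\Big(\frac{12D\ln(1+LN)}{(1-\kappa)^2N}\Big)^{1/q},\\
\|f-\Qo\|_N&\le\frac{2}{1-\kappa}\|g-\Qo\|_N+\Big(\frac{18L}{(1-\kappa)^2N}\Big)^{1/(2q)}.
\end{align*}
For both, \eqref{as} holds with the constant $2/(1-\kappa)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{llem} and Theorem~\ref{main}, using $2R+1\le3R$. For the least-squares forecaster, take $\alpha=(1-\kappa)/2$ in \eqref{oracle}, and let $\alpha\to0$ along a sequence in \eqref{as}.
\end{proof}

The second bound does not involve $d$. For fixed $B$, $\g$, $\rho$ and accuracy, the kernel version therefore runs in time linear in $d$.

Next we recover the weights. Suppose that $\Qo=\phi^T\theta^\circ$ with $\|\theta^\circ\|\le B$, and let $q$ be even. Fix an accuracy $0<\varepsilon<\min(1,B)$, a failure probability $\zeta$ and an excitation level $\omega>0$. Put
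\[
J=\lceil\log_2(B/\varepsilon)\rceil,\qquad t_j=2^{-j}B,\qquad\Delta_j=\frac{4t_j}{1-\g},\qquad\theta_0=0 .
\]
Let $N$ be the smallest positive integer such that
\begin{equation}\label{stage}
\frac{N}{\ln(1+4^qN)}\ge\frac{48\,JD}{\zeta(1-\kappa)^2\varepsilon^2}\Big(\frac{8}{(1-\g)\sqrt\omega}\Big)^q .
\end{equation}
In stage $j=0,\dots,J-1$, run Algorithm~\ref{alg} for $N$ steps with two fresh least-squares forecasters whose norm parameter is $1$, in the following rescaled form. If $y_n(\cdot)$ is the function held by the active copy, the estimate is $f_n=\theta_j^T\phi+\Delta_jy_n$. The copy is updated with the target $(\tau_n-\theta_j^T\phi(x_n))/\Delta_j$, which may now lie outside $I$. At the end of the stage, let $\theta_{j+1}$ minimize $\sum_n(\theta^T\phi(x_n)-f_n(x_n))^2$ over that stage.

\begin{theorem}\label{root}
Let $G$ be the event that $\frac1N\sum_n\phi(x_n)\phi(x_n)^T\succeq\omega\,\mathrm{Id}$ in each stage. Under Assumption~\ref{expl},
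\[
\Pr\big(G\text{ holds and }\|\theta_J-\theta^\circ\|>\varepsilon\big)\le\zeta .
\]
For fixed $\g$, $\rho$, $q$ and $\zeta$, the number $JN$ of transitions used is $O(d^{\,q-1}\omega^{-q/2}\varepsilon^{-2})$, up to logarithmic factors.
\end{theorem}
\begin{proof}
Condition on the history at the start of stage $j$, and suppose that $\|\theta_j-\theta^\circ\|\le t_j$. Write $\Delta=\Delta_j$ and $\theta'=(\theta^\circ-\theta_j)/\Delta$, so that $\|\theta'\|\le(1-\g)/4$. We compare the forecasters with $g=\phi^T\theta'\in\F_1$. Let $u_n,v_n,\xi_n$ be as in the proof of Theorem~\ref{main}. Then $(g-y_n)(x_n)=u_n/\Delta$ and $|v_n|/\Delta\le\|\theta'\|+\frac12\le1$.

By \eqref{split}, the target given to the forecaster equals
\[
\tau_n'+\xi_n/\Delta,\qquad\text{where }\tau_n'=g(x_n)-\g v_{n+1}/\Delta .
\]
Here $|\tau'_n|\le(1+\g)\|\theta'\|+\g/2\le\frac12$, so $\tau_n'\in I$.

Consider the middle term of \eqref{pot}. The part that comes from $\tau'_n-y_n(x_n)$ is bounded by \eqref{defend}, as before. The part that comes from $\xi_n/\Delta$ has mean zero, because its coefficient is bounded and is determined by $\Hc_n$ and $a_n$. In the last term of \eqref{pot}, the squared error is at most $(1+1/\Delta)^2\le4/\varepsilon^2$, because $\Delta\ge t_j>\varepsilon$. So the expected final potential of each copy is at most $4\varepsilon^{-2}(1+X)$, where now $X=D\ln(1+4^qN)$. By \eqref{cs}, inequality \eqref{cal} holds in expectation with $R=4X/(\alpha\varepsilon^2)$.

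The proof of \eqref{oracle} uses \eqref{cal} only in expectation, and it requires of the noise only that its conditional mean be zero. Apply it to $u_n/\Delta$, $v_n/\Delta$ and $\xi_n/\Delta$, with $h=0$ and $\alpha=c=(1-\kappa)/2$. Together with \eqref{stage}, this gives
\[
\E\,|u/\Delta|_N^q\le\frac{48X}{(1-\kappa)^2\varepsilon^2N}\le\frac\zeta J\Big(\frac{(1-\g)\sqrt\omega}{8}\Big)^q .
\]
By Markov's inequality, with conditional probability at least $1-\zeta/J$ we have $|u|_N\le\Delta(1-\g)\sqrt\omega/8=\sqrt\omega\,t_j/2$.

The least-squares fit is an orthogonal projection onto a subspace that contains the vector $(\Qo(x_n))_n$. Hence, on $G$,
\[
\omega\|\theta_{j+1}-\theta^\circ\|^2\le\frac1N\sum_n\big((\theta_{j+1}-\theta^\circ)^T\phi(x_n)\big)^2\le\frac1N\sum_nu_n^2\le|u|_N^2\le\omega\,t_{j+1}^2 .
\]
A union bound over the first stage that fails completes the proof, since $t_J\le\varepsilon$.
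\end{proof}

Finally, we consider shuffled data and the quality of the greedy policy. Suppose that the transitions $(s_n,a_n,r_n,s_n')$ are independent, with $s_n\sim\nu$ and $a_n\sim\mu(\cdot|s_n)$. Assume that $\mu$ satisfies Assumption~\ref{expl} at every state and that the law of $s'_n$ is at most $C\nu$. We have $C=1$ if $\nu$ is stationary for $\mu$, and $C=1/\g$ if $\nu$ is a discounted occupancy measure of $\mu$. Use a single forecaster with the targets $r_n+\g(Mf_n)(s_n')$. Output $\hat f=f_n$ for an index $n$ drawn uniformly from $\{0,\dots,N-1\}$. Let $\|\cdot\|_{(q)}$ denote the $L^q$ norm under the law of $(s_n,a_n)$.

\begin{theorem}\label{iid}
In this setting, put $\kappa=\g(C\rho)^{1/q}$. If the forecaster is $(\alpha,R)$-calibrated against $g$ and $c=1-\kappa-\alpha>0$, then
\[
\big(\E\|\hat f-\Qo\|_{(q)}^q\big)^{1/q}\le\frac2c\|g-\Qo\|_{(q)}+\Big(\frac{R(N)}{cN}\Big)^{1/q}.
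\]
In control, a greedy policy $\hat\pi$ for $\hat f$ satisfies
\[
\|V^*-V^{\hat\pi}\|_{(q)}\le\frac{2\rho^{1/q}}{1-\kappa}\,\|\hat f-Q^*\|_{(q)} .
\]
\end{theorem}
\begin{proof}
Identity \eqref{split} holds with $v_{n+1}$ replaced by $v'_n=(M\Qo-Mf_n)(s'_n)$. The function $f_n$ is independent of the $n$-th transition. So Lemma~\ref{gain} gives $\E|v_n'|^q\le C\rho\,\E|u_n|^q$, and $\E|u_n|^q=\E\|f_n-\Qo\|_{(q)}^q$. The proof of \eqref{oracle} now applies with one copy and no boundary term.

For the second claim, put $\ell(s)=V^*(s)-Q^*(s,\hat\pi(s))$. Then $0\le\ell(s)\le2\max_a|(\hat f-Q^*)(s,a)|$, so $\|\ell\|_{(q)}\le2\rho^{1/q}\|\hat f-Q^*\|_{(q)}$. The state transition kernels satisfy $\nu P_{\hat\pi}\le\rho\,\nu P_\mu\le C\rho\,\nu$. By Jensen's inequality, $\g P_{\hat\pi}$ has norm at most $\kappa$ on $L^q(\nu)$. The claim follows from the identity $V^*-V^{\hat\pi}=\ell+\g P_{\hat\pi}(V^*-V^{\hat\pi})$.
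\end{proof}

\begin{remark}
Fix $\g$, $\rho$ and $C$, and suppose that $Q^*\in\F_B$. By Theorem~\ref{iid} and Lemma~\ref{llem}, a policy with expected loss at most $\varepsilon$ under $\nu$ is found with a number of operations polynomial in $d$, $1/\varepsilon$ and $\log(2+B)$. The condition on the law of $s_n'$ cannot be replaced by concentrability, under which the sample size must grow with $|S|$ even when $|\F|=2$ \cite{foster}.
\end{remark}

\section{Examples and Lower Bounds}
We study two examples on the same chain, both by exact calculation. The states are $0,\dots,k$, and the initial state is $0$. The action `right' moves from $j$ to $j+1$ modulo $k+1$, and the action `reset' moves to $0$. The behavior chooses `right' with probability $1/\rho$. In control we take $\rho\ge2$. In prediction we take $\rho>1$, and the target policy always chooses `right'. Assumption~\ref{expl} holds in both cases.

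The first example shows that projection fails as soon as $q=2$ lies beyond the critical value, with or without a penalty. Consider control with $\g^2\rho>1$. Put $p_j=p_0\rho^{j/2}$ for $0\le j\le k$, and $p_{k+1}=p_0$. There is one feature, with $\phi(j,\text{right})=p_j$ and $\phi(j,\text{reset})=0$. The rewards are
\[
r(j,\text{right})=p_j-\g p_{j+1},\qquad r(j,\text{reset})=-\g p_0,
\]
where $p_0>0$ is small enough to meet our scaling. Then $\phi$ solves \eqref{bell}, so $Q^*=\phi$ and the correct weight is $\theta=1$.

The stationary probability of state $j$ is proportional to $\rho^{-j}$, so its product with $p_j^2$ does not depend on $j$. Consequently, the mean update of Q-learning with the penalty $\eta\ge0$ of \cite{dkb},
\[
\E\Big[\phi(x)\big(r+\g\max_a\theta\phi(s',a)-(1+\eta)\theta\phi(x)\big)\Big],
\]
is a positive multiple of
\[
1-\beta+\beta\max(\theta,0)-(1+\eta)\theta,\qquad\text{where }\beta=\g\,\frac{k\sqrt\rho+\rho^{-k/2}}{k+1}.
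\]
For large $k$ we have $\beta>1$. For every $\eta\ge0$, the only stable equilibrium is then $\theta=(1-\beta)/(1+\eta)<0$. Its greedy policy chooses the wrong action in every state. For $\eta=0$ this point solves the projected Bellman equation exactly, so it is also a global minimizer of the Greedy-GQ objective. Four states suffice when $\g=0.9$ and $\rho=2$, since $k=3$ gives $\beta>1.03$. On this MDP, Corollary~\ref{lin} applies with $q=8$ and $D=8$, and the error $|f-Q^*|_N$ of Algorithm~\ref{alg} tends to zero almost surely.

The second example gives lower bounds for all algorithms. All rewards are now zero, except at the pair $(k,\text{right})$. There the reward is $\pm\bar r$ with mean $\theta\bar r$, where $\theta\in[0,1]$ is unknown. Let $\phi$ be the function $\Qo$ for $\theta=1$. Then $\Qo=\theta\phi$, so the problem is realizable with one feature. For $\theta\in\{0,1\}$ it is realizable with $|\F|=2$. By considering the policy that always moves right, we see that
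\begin{equation}\label{phi}
\phi(j,\text{right})\ge\bar r\g^{k-j},\qquad\phi(x)\ge\bar r\g^{k+1}\quad\text{for all }x .
\end{equation}

\begin{theorem}\label{lower}
In both prediction and control, the following hold for every algorithm.
\begin{enumerate}
\item[(a)] For every $q\ge1$ and every $k$,
\[
\max_{\theta\in\{0,1\}}\E\sum_{n=0}^\infty|f_n(x_n)-\Qo(x_n)|^q\ge\Big(\frac{\bar r}2\Big)^q\sum_{i=0}^k(\g^q\rho)^i .
\]
\item[(b)] For every $N\ge1$ there is a $k$, not depending on the algorithm, such that
\[
\max_{\theta\in\{0,1\}}\frac1N\,\E\sum_{n<N}|f_n(x_n)-\Qo(x_n)|\ge\frac{\g\bar r}{4}\,(2N)^{-1/q^*}.
\]
\item[(c)] Let $\omega=\bar r^2\g^{2k+2}$, so that $\phi^2\ge\omega$ everywhere, and let $\varepsilon\le\frac13$. If $N$ transitions suffice to estimate every $\theta$ to within $\varepsilon$ with probability at least $\frac23$, then
\[
N\ge\frac{2}{81\,\varepsilon^2}\Big(\frac{\bar r}{\sqrt\omega}\Big)^{q^*}.
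\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T$ be the first time at which $x_T=(k,\text{right})$. We can couple the runs with $\theta=0$ and $\theta=1$ so that the visited pairs and the predictions agree at all times $n\le T$.

(a) A visit to $(j,\text{right})$ leads to $(k,\text{right})$ without a reset with probability $\rho^{-(k-j)}$. So the expected number of such visits up to and including time $T$ is $\rho^{k-j}$. By \eqref{phi} and convexity, the losses of the two runs at each such visit add up to at least $2(\bar r\g^{k-j}/2)^q$. Sum over $j$ and divide by two.

(b) The event $x_n=(k,\text{right})$ requires the last $k+1$ actions to be `right', so its probability is at most $\rho^{-(k+1)}$. Let $k\ge0$ be the smallest integer with $\rho^{k+1}\ge2N$. Then $\Pr(T\ge N)\ge\frac12$. On this event, the errors of the two runs add up to at least $\bar r\g^{k+1}$ at every time $n<N$. Finally, $\g^k=\rho^{-k/q^*}\ge(2N)^{-1/q^*}$.

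(c) Such an estimator distinguishes $\theta=0$ from $\theta=3\varepsilon$. The two laws of the data therefore have total variation distance at least $\frac13$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $\frac29$. Each visit to $(k,\text{right})$ contributes at most $9\varepsilon^2$ to the divergence, and the expected number of visits is at most $N\rho^{-(k+1)}$. Since $\rho^{k+1}=(\bar r/\sqrt\omega)^{q^*}$, the claim follows.
\end{proof}

\begin{remark}
Let $q\ge2$. By part (a) and Corollary~\ref{count}, the total $q$-th power error can be bounded in terms of $\g$, $\rho$, $q$ and $|\F|$ alone \emph{if and only if} $\g^q\rho<1$. By part (b), the rate \eqref{rate} is minimax optimal in $N$ up to logarithms. By part (c), the factor $\varepsilon^{-2}$ in Theorem~\ref{root} is optimal, and the exponent of $1/\omega$ cannot be less than $q^*/2$. The smallest admissible even $q$ gives an exponent of at most $q^*/2+1$.
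\end{remark}

\section{Conclusions and Future Work}
We have given a one-step off-policy TD algorithm, for control as well as prediction, whose long-run error is bounded by a constant times the best approximation error. It needs neither Bellman completeness nor a change of the discount factor. Its rates are governed by the single exponent $q^*=\ln\rho/\ln(1/\g)$, and the lower bounds show that this exponent belongs to the problem itself.

Two limitations remain. First, $q^*$ grows like $\ln\rho/(1-\g)$, so the bounds are exponential in the effective horizon. By Theorem~\ref{lower}, this cannot be avoided without further assumptions. Second, we do not attain the $O(d)$ cost per step of \cite{dkb}. The least-squares version costs a polynomial in $d$ whose degree grows with $q$, and the cost of the kernel version, although linear in $d$, grows with the number of samples. Whether the factor $d^{\,q-1}$ is necessary for efficient algorithms is open. It would also be interesting to find a gradient-based forecaster for neural networks that satisfies \eqref{cal}, since Theorem~\ref{main} would apply to it unchanged.

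\end{document}
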